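# Learning Non-Ancestral Relations Before Any Edge Can Be Detected

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-ancestral relation in a causal directed acyclic graph (DAG) states that one variable does not affect another. Chen, Drton and Shojaie (2021) proposed learning such relations without first learning the skeleton. We determine when this saves data. We consider locally tree-like linear models with $p$ observed variables, degree of order $d$ and edge weights of order $d^{-1/2}$, with hidden variables allowed. Detecting a single edge then takes order $d$ observations. We show that separating a sink from a vertex with many children takes order $\min\{d,(pd^2)^{2/7}\}$ observations. This rate is sharp up to constants for $d\ge p^{2/3}$, and up to a factor $\log p$ otherwise. The estimator also yields a layering of the DAG. In dense Erdős–Rényi DAGs it recovers almost all definite non-ancestral relations at sample sizes where no method can find a positive fraction of the edges.

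## 1 Introduction

A causal DAG records which variables act directly on which others. Constraint-based methods estimate it in two stages. They find the skeleton by testing conditional independences, and then orient as many edges as possible. Often the question of interest is coarser: which variables lie downstream of which?

Chen, Drton and Shojaie (2021) made this question the target of inference. They called $u$ *definite non-ancestral* (DNA) to $v$ if $u$ is an ancestor of $v$ in no member of the Markov equivalence class. They learned DNA relations by finding variables that create dependence when conditioned on, and assembled these relations into a layering. Their sample guarantees require the individual tests to be correct. With partial correlations of size $\lambda$, this takes at least order $\lambda^{-2}$ observations, which is also the cost of detecting an edge. It therefore remains to decide whether non-ancestral relations are statistically easier to learn than the skeleton.

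In this work we answer this question for locally tree-like linear models. A variable of bounded variance with $d$ comparable, nearly uncorrelated parents has coefficients of order at most $d^{-1/2}$. At this scale, detecting an edge costs order $d$ observations. We show that deciding whether a vertex is a sink or has many children costs

$$n_*=\min\{d,\ (pd^2)^{2/7}\}$$

observations (Theorems 1 and 2). There is thus a transition at $d=p^{2/3}$. Below it, no method beats the cost of detecting an edge. Above it, the saving is polynomial: for $d=p^{0.9}$, order $p^{0.8}$ observations are necessary and sufficient. With a further factor $\log p$ we obtain a layering (Theorem 3) and almost all DNA relations of a random DAG (Theorem 4). The order of a random DAG can be recovered even when hidden confounders leave no d-separation among the observed variables.

Existing work that targets ancestral relations mainly reduces the number of tests (Shiragur et al., 2024; Franquesa Monés et al., 2026). Like the analysis of the PC algorithm (Kalisch and Bühlmann, 2007), it needs each test to succeed. Sorting by the number of relatives also thresholds individual correlations (Reisach et al., 2026). Sorting by variance does not, but it depends on how the variables are scaled (Reisach et al., 2021). The closest precedents pool evidence to orient the relation between two given groups of variables. The trace method (Janzing et al., 2010) was analyzed by Zscheischler et al. (2011) for sample sizes proportional to the dimension. Wahl et al. (2023) count the dependences created by conditioning, using more observations than variables. Our method needs no given groups, and it works when individual tests have no power.

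The statistic we use is a weighted sum of the collider rule (Claassen and Heskes, 2011; Entner et al., 2013) over all pairs of variables. It resembles the signed triangle counts of Bubeck et al. (2016). Estimating a functional when its arguments cannot be estimated is a familiar strategy; see, e.g., Kong and Valiant (2018). The lower bound starts from the fact that Wishart priors do not favor any causal order (Geiger and Heckerman, 2002). Its main step shows that a sparse set of edges can be planted in such a prior, in either direction, without revealing the direction.

## 2 Graphical preliminaries

Let $G$ be a DAG, and let $X$ follow the linear structural equation model (SEM)

$$X=B^TX+e,$$

where $B_{uv}\neq0$ only if $u\to v$ in $G$. The errors are independent and centered, with $\mathbb Ee_v^4\le M(\mathbb Ee_v^2)^2$ for a fixed constant $M\ge3$. We observe $n$ independent copies of $X_V$, where $V$ is a set of at most $p$ vertices. The remaining vertices are hidden. The covariance matrix of $X_V$ is $\Sigma$.

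We write $\mathrm{pa}(z)$ and $\mathrm{ch}(z)$ for the *observed* parents and children of $z$, and $N(z)$ for their union. A *sink* has no children in $G$ and a *source* has no parents. The set of DNA pairs of $G$ is $D^{\not\rightsquigarrow}(G)$.

Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$. The entrywise product is $\circ$, and $S_{\rm off}$ is $S$ with its diagonal set to zero. Positive constants $c,C$ may depend on $M$ and on other parameters declared fixed, but not on $p,d,n$. We set

$$q=d/p,\qquad n^*=\min\{d\log p,\ (pd^2)^{2/7}\},$$

so that $n^*=n_*$ for $d\ge p^{2/3}$. Asymptotic statements refer to $p\to\infty$ with

$$(\log p)^4\le d\le p/(\log p)^2. \tag{1}$$

## 3 Non-Ancestral Relations from Aggregated Colliders

In a polytree, two parents of $z$ are uncorrelated, and any other two neighbors are uncorrelated after regression on $z$. We ask that this hold approximately.

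**Definition 1 (Locally tree-like model).** Let $\eta\le1$. The model is *$(d,\eta)$-tree-like at* $z\in V$ if $\|\Sigma\|\le M$, $\Sigma_{zz}\ge1/M$, and the following hold.

- **(T1)** We have $|N(z)|\le2d$. Moreover, $|\Sigma_{uz}|\le M/\sqrt d$ for $u\in N(z)$, and $|\Sigma_{uz}|\le\eta/\sqrt d$ for all other $u\ne z$.
- **(T2)** We have $\|\Delta\|\le\eta$. Here $\Delta$ is indexed by $N(z)$, has zero diagonal, and has off-diagonal entries
$$\Delta_{uv}=\begin{cases}\Sigma_{uv}&\text{if }u,v\in\mathrm{pa}(z),\\ \Sigma_{uv}-\Sigma_{uz}\Sigma_{vz}/\Sigma_{zz}&\text{otherwise.}\end{cases}$$

Indirect and confounded associations must be individually small, but together they may explain a constant fraction of the variance. Lemma 2 below shows that random DAGs satisfy the definition, whichever vertices are hidden.

**Definition 2 (Weighted degrees).** For $A\subseteq V$, let

$$\mathrm{in}(z,A)=d\sum_{u\in A\cap\mathrm{pa}(z)}\Sigma_{uz}^4,\qquad \mathrm{out}(z,A)=d\sum_{u\in A\cap\mathrm{ch}(z)}\Sigma_{uz}^4 .$$

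If $z$ is non-ancestral to $A$, then $\mathrm{out}(z,A)=0$. If $z$ has $\gamma d$ children in $A$ with $|\Sigma_{uz}|\ge\lambda/\sqrt d$, then $\mathrm{out}(z,A)\ge\gamma\lambda^4$. Some such separation is unavoidable, because one additional child cannot be detected from $o(d)$ observations.

Both degrees can be computed approximately without knowing $N(z)$. Let $r_u=\Sigma_{uz}$ for $u\in A\setminus\{z\}$, and $r_u=0$ otherwise. Define

$$\psi=d\,r\circ r\circ r,\qquad F=\psi^Tr,\qquad Q=\psi^T\Sigma_{\rm off}\psi .$$

**Lemma 1 (Aggregated collider rule).** *If the model is $(d,\eta)$-tree-like at $z$, then for every $A\subseteq V$,*

$$F=\mathrm{in}(z,A)+\mathrm{out}(z,A)+O(\eta^2),\qquad F^2-\Sigma_{zz}Q=\mathrm{in}(z,A)^2+O(\eta+1/d).$$

Up to scale and diagonal terms, $F^2-\Sigma_{zz}Q$ is a signed sum of the partial covariances of all pairs given $z$. Only pairs of parents contribute to leading order. All proofs are in the Appendix.

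## 4 Learning Non-Ancestral Relations

### 4.1 Learning from undetectable edges

The statistic $Q$ is a polynomial of degree seven in the covariances. We estimate each factor from a separate part of the sample.

> **Algorithm 1: Estimating weighted degrees**
>
> **Input:** a vertex $z$, a set $A$, the parameter $d$, and $8m$ observations.
>
> 1. Split the data into eight batches of size $m$. Let $r^{(j)}$ be the sample version of $r$ from batch $j\le7$. Let $\widehat\Sigma$ be the sample second-moment matrix of batch 8.
> 2. If $(pd^2)^{2/7}\le d\log p$, set $\hat\psi=d\,r^{(1)}\circ r^{(2)}\circ r^{(3)}$ and $\hat\psi'=d\,r^{(4)}\circ r^{(5)}\circ r^{(6)}$.
> 3. Otherwise, compute a coordinatewise median-of-means estimate $\tilde r$ of $r$ from batch 1. Set $\hat\psi_u=\hat\psi'_u=d\,\tilde r_u^3\,\mathbf 1\{|\tilde r_u|\ge2\delta/\sqrt d\}$, for a small constant $\delta$.
> 4. Compute $\widehat F=\hat\psi^Tr^{(7)}$ and $\widehat Q=\hat\psi^T\widehat\Sigma_{\rm off}\hat\psi'$.
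>
> **Output:** $\widehat{\rm in}=(\widehat F^2-\widehat\Sigma_{zz}\widehat Q)_+^{1/2}$ and $\widehat{\rm out}=\widehat F-\widehat{\rm in}$.

To reach failure probability $\zeta$, we repeat the algorithm on $O(\log(2/\zeta))$ disjoint subsamples and take medians. The running time is $O(np)$, since $\widehat\Sigma$ need not be formed.

**Theorem 1 (Sample guarantee).** *For every $\varepsilon>0$ there are $\eta,C>0$ with the following property. Suppose $C\le d\le p$ and the model is $(d,\eta)$-tree-like at $z$. Fix $A\subseteq V$ and $\zeta\in(0,1)$. If*

$$n\ge C\,n^*\log(2/\zeta),$$

*then, with probability at least $1-\zeta$, Algorithm 1 estimates $\mathrm{in}(z,A)$ and $\mathrm{out}(z,A)$ to within $\varepsilon$.*

The exponent has a simple explanation. The sum $\widehat Q/d^2$ has $p^2$ terms, each with noise of order $n^{-7/2}$, and its signal has order $d^{-2}$. The signal dominates when $pn^{-7/2}\ll d^{-2}$.

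### 4.2 A matching lower bound

A statistic of lower degree would have less noise. The next result shows that no statistic does better.

**Theorem 2 (Lower bound).** *There are absolute constants $M,\varepsilon_0>0$ and a sequence $\eta_p\to0$ with the following property. Under (1), there are priors $\Pi_0,\Pi_1$ on Gaussian linear SEMs with $p$ observed variables, including a vertex $z$, such that:*

1. *every model in their supports is $(d,\eta_p)$-tree-like at every observed vertex;*
2. *under $\Pi_0$, $z$ is a sink, while under $\Pi_1$, $z$ is a source with $\mathrm{out}(z,V)\ge\varepsilon_0$;*
3. *if $n=o(n_*)$, the two mixture distributions of the sample have total variation distance tending to zero.*

Consider testing whether $z$ is non-ancestral to all other variables against the alternative $\mathrm{out}(z,V)\ge\varepsilon_0$. Over tree-like models with small fixed $\eta$, Theorems 1 and 2 give the following sample sizes.

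| Degree, within (1) | Minimax sample size of the test | Detecting one given edge |
|---|---|---|
| $d\le p^{2/3}$ | between $cd$ and $Cd\log p$ | at least $cd$ |
| $d\ge p^{2/3}$ | $\Theta\big((pd^2)^{2/7}\big)$ | at least $cd$ |

## 5 Applications

### 5.1 Layering

Following Chen, Drton and Shojaie (2021), we build a layering by repeatedly removing sinks.

> **Algorithm 2: Learning a layering**
>
> **Input:** the data, $d$, and an accuracy $\varepsilon\in(0,1)$.
>
> 1. Set $A\leftarrow V$.
> 2. While $|A|>\varepsilon p$, use a fresh subsample to estimate $\mathrm{out}(z,A)$ to within $\varepsilon/3$ for every $z\in A$. Remove from $A$ the vertices with estimate at most $2\varepsilon/3$. They form a new layer, placed before those already found.
> 3. Let $L_0$ be the remaining set.
>
> **Output:** the ordered partition $(L_0,L_1,\dots,L_k)$.

To bound the number of rounds, we assume that the edges are spread out:

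- **(S)** Every $T\subseteq V$ spans at most $M(d|T|^2/p+p)$ edges.

**Theorem 3 (Layering without the skeleton).** *For every $\varepsilon\in(0,1)$ there are $\eta,C>0$ with the following property. Suppose $C\le d\le p$, $|V|>\varepsilon p$, the model is $(d,\eta)$-tree-like at every observed vertex, and (S) holds. If $n\ge Cn^*\log p$, then with probability at least $1-1/p$, Algorithm 2 stops after at most $C$ rounds, in time $O(np^2)$, and*

$$\mathrm{out}(z,L_0\cup\dots\cup L_j)\le\varepsilon\qquad\text{for all }j\ge1,\ z\in L_j .$$

*Moreover, $L_k$ contains every vertex of $V$ that has no observed children.*

For $\varepsilon<\varepsilon_0$, such a layering separates the two priors of Theorem 2, whose observed graphs are stars and satisfy (S). The sample size is therefore optimal up to logarithmic factors. Under a margin condition, the layering is exact.

**Corollary 1 (Exact layering).** *Let $G$ be fully observed, and let $(L_1,\dots,L_k)$ be the layering obtained by repeatedly removing all sinks. Assume the conditions of Theorem 3, with (S) replaced by $\mathrm{out}(z,L_{j+1})>\varepsilon$ for all $z\in L_j$ and $j<k$. Run Algorithm 2 until $A$ is empty, reusing one sample in all rounds. Then its nonempty layers are exactly $L_1,\dots,L_k$, with probability at least $1-1/p$.*

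### 5.2 Random DAGs

Fix $b\ge1$. A *random SEM* has vertices $1,\dots,p$, in an order unknown to the algorithm. The weights $B_{uv}$, $u<v$, are independent and symmetrically distributed. Each is nonzero with probability at most $d/p$ and is bounded by $b/\sqrt d$ in absolute value. The edges of $G$ are the pairs with nonzero weight. The error variances are arbitrary fixed numbers in $[1/b,b]$, and $V$ is any fixed set of vertices.

**Lemma 2 (Random SEMs are tree-like).** *Assume (1), and let $M$ be large enough in terms of $b$. With probability tending to one, a random SEM satisfies (S) and is $(d,\eta_p)$-tree-like at every observed vertex, where $\eta_p=C/\sqrt{\log p}$. In addition, every edge $z\to u$ in $V$ satisfies $|\Sigma_{uz}-\Sigma_{zz}B_{zu}|\le\eta_p/\sqrt d$.*

We call a random SEM *Erdős–Rényi* if each edge has probability exactly $d/p$ and each nonzero weight has absolute value at least $1/(b\sqrt d)$. Given a layering, let $\widehat D$ be the set of pairs $(v,u)$ with $v$ in a strictly later layer than $u$.

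**Theorem 4 (Almost all DNA relations, but no edges).** *Consider an Erdős–Rényi SEM with Gaussian errors and $p^{2/3}\le d\le p/(\log p)^2$.*

*(i) Fix $\gamma>0$. Run Algorithm 2 with a sufficiently small constant $\varepsilon$ and $n\ge C(pd^2)^{2/7}\log p$. With probability tending to one, $\widehat D$ differs in at most $\gamma p^2$ pairs from the set of all non-ancestral relations among the observed variables. If all variables are observed, the same holds with $D^{\not\rightsquigarrow}(G)$ in place of that set.*

*(ii) If $n=o(d)$, then any estimate of the skeleton consisting of $O(pd)$ pairs contains $o(pd)$ true edges in expectation. This holds even if all variables are observed and their order is known.*

*(iii) If the first $\lceil p/2\rceil$ vertices are hidden, then with probability tending to one no two observed variables are d-separated by any observed set.*

For $d\ge p^{2/3}(\log p)^3$, parts (i) and (ii) apply at the same sample size. Part (i) also applies in the setting of (iii), where even a d-separation oracle would supply no non-ancestral relation.

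## 6 Conclusion

In locally tree-like linear models, non-ancestral relations can be learned before any edge is detectable exactly when the degree exceeds the order $p^{2/3}$. The optimal sample size in that regime is of order $(pd^2)^{2/7}$.

The lower bound concerns guarantees for each vertex, and its construction uses hidden variables. We do not claim that the rate in Theorem 4(i), which averages over vertices, is optimal. That question, and the logarithmic gap for $d<p^{2/3}$, remain open.

## 7 Appendix

### 7.1 Proofs of the upper bounds

**Proof of Lemma 1.** We have $|r|\le M$ and $\max_u|r_u|\le M/\sqrt d$. Hence $|\psi|\le M^3$ and $0\le F\le M^4$. By (T1), the part of $\psi$ outside $N(z)$ has norm at most $M\eta^2$. Since $\|\Sigma_{\rm off}\|\le M$, replacing $A$ by $A\cap N(z)$ changes $F$ and $Q$ by $O(\eta^2)$.

So assume $A\subseteq N(z)$, and put $a_u=dr_u^4\le M^4/d$. Then $F=\sum_ua_u=\mathrm{in}+\mathrm{out}$. The definition of $\Delta$ gives

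$$\Sigma_{zz}Q=\Sigma_{zz}\psi^T\Delta\psi+\sum_{\substack{u\ne v\\ \text{not both parents}}}a_ua_v=O(\eta)+F^2-\mathrm{in}^2-\sum_{u\in\mathrm{ch}(z)}a_u^2 .$$

The last sum is at most $M^8/d$. ∎

**Proof of Theorem 1.** The vector $X_V$ is a linear image, under a map of norm at most $\sqrt M$, of independent standardized variables with bounded fourth moments. Expanding the quadratic form gives

$$\operatorname{Var}(X_V^TSX_V)\le C\|S\|_F^2\quad\text{for every matrix }S. \tag{2}$$

In particular, $\Gamma=\operatorname{Cov}(r^{(j)})$ satisfies $\|\Gamma\|\le C/m$, and $\operatorname{Var}\widehat\Sigma_{zz}\le C/m$.

Suppose first that Step 2 is used. Then $\widehat F$ and $\widehat Q$ are unbiased. With $R=\operatorname{diag}(r)$, independence of the batches gives

$$\operatorname{Cov}\hat\psi=d^2\{3R^2\Gamma R^2+3R(\Gamma\circ\Gamma)R+\Gamma\circ\Gamma\circ\Gamma\}.$$

Put $U=1+pd^2/m^3$. Both $d/m$ and $d^2/m^2$ are at most $1+d^3/m^3\le U$. The operator norm is submultiplicative for entrywise products, so

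$$\|\operatorname{Cov}\hat\psi\|\le\frac Cm\Big(1+\frac dm+\frac{d^2}{m^2}\Big)\le\frac{CU}m .$$

Taking traces instead gives

$$\mathbb E|\hat\psi|^2\le C\Big(1+\frac dm+\frac{d^2}{m^2}+\frac{pd^2}{m^3}\Big)\le CU .$$

By the law of total variance and (2),

$$\operatorname{Var}\widehat F\le\|\Gamma\|\,\mathbb E|\hat\psi|^2+M^2\|\operatorname{Cov}\hat\psi\|\le\frac{CU}m,$$

$$\operatorname{Var}\widehat Q\le\frac Cm(\mathbb E|\hat\psi|^2)^2+2M^2\|\operatorname{Cov}\hat\psi\|\,\mathbb E|\hat\psi|^2\le\frac{CU^2}m .$$

Since $U^2/m\le2/m+2p^2d^4/m^7$, both variances are as small as we wish once $m\ge C(pd^2)^{2/7}$.

Now suppose that Step 3 is used. For $m\ge C\delta^{-2}d\log p$, the median-of-means estimate satisfies $\max_u|\tilde r_u-r_u|\le\delta/\sqrt d$ with probability at least $0.99$. On this event, a discarded coordinate has $|r_u|\le3\delta/\sqrt d$, so $|\psi_u|\le9\delta^2|r_u|$. A retained coordinate has $|\tilde r_u|\le2|r_u|$, so $|\hat\psi_u-\psi_u|\le7M\delta|r_u|$. Thus $|\hat\psi-\psi|\le C\delta$. Given batch 1, $\widehat F$ and $\widehat Q$ then have bias $O(\delta)$ and variance $O(1/m)$.

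In both cases, $m=Cn^*$ suffices to estimate $F$, $Q$ and $\Sigma_{zz}$ to any prescribed constant accuracy with probability at least $0.9$. Apply Lemma 1 and the inequality $|\sqrt{x_+}-\sqrt{y_+}|\le\sqrt{|x-y|}$, with $\eta$ and $1/d$ small. Taking medians reduces the failure probability to $\zeta$. ∎

**Proof of Theorem 3.** In each round, $A$ is independent of the subsample used. By Theorem 1 with $\zeta=p^{-3}$, we may assume that all estimates in the first $C$ rounds have error at most $\varepsilon/3$. Then each removed vertex has $\mathrm{out}(z,A)\le\varepsilon$, and each vertex with $\mathrm{out}(z,A)\le\varepsilon/3$ is removed.

It remains to count the rounds. Let $\beta=\varepsilon/(24M^5)$, and let $T$ consist of the last $\lceil\beta p\rceil$ vertices of $A$ in a topological order. Every child in $A$ of a vertex of $T$ lies in $T$. By (S), for $d$ large,

$$\sum_{z\in T}\mathrm{out}(z,A)\le M^5\Big(\frac{|T|^2}p+\frac pd\Big)\le M^5\Big(2\beta+\frac1{\beta d}\Big)|T|\le\frac{\varepsilon|T|}6 .$$

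So at least half of $T$ is removed, and there are at most $2/\beta$ rounds. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $\zeta=p^{-3}$ to the at most $p^2$ fixed pairs $(z,L_1\cup\dots\cup L_j)$. When $A=L_1\cup\dots\cup L_j$, we have $\mathrm{out}(z,A)=0$ for $z\in L_j$ and $\mathrm{out}(z,A)>\varepsilon$ for all other $z\in A$. Hence exactly $L_j$ is removed, and the claim follows by induction. ∎

### 7.2 Proofs for random DAGs

We use two published bounds.

**(BvH)** (Bandeira and van Handel, 2016, Corollary 3.12.) Let $Y$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent and symmetrically distributed. If $|Y_{ij}|\le\sigma_*$ and $\max_i\sum_j\mathbb EY_{ij}^2\le\sigma^2$, then $\mathbb P(\|Y\|\ge3\sigma+x)\le ke^{-cx^2/\sigma_*^2}$. Nonsymmetric matrices are covered by symmetric dilation.

**(Tr)** (Tropp, 2008, Theorem 1.1.) Let $H$ be a symmetric $p\times p$ matrix with zero diagonal. Let $N$ contain each index independently with probability $q$. For $\ell\ge\max\{2,2\log p\}$,

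$$(\mathbb E\|H_{NN}\|^\ell)^{1/\ell}\le C\big(\ell\max_{u,v}|H_{uv}|+\sqrt{q\ell}\,\|H\|\big).$$

**Lemma 3 (Random sparse vectors).** *Assume (1). Let $H$ be a fixed $p\times p$ matrix with zero diagonal, $\|H\|\le C$, and entries bounded by $C\sqrt{\log p/d}$. Let $\theta$ have independent symmetric entries, bounded by $C/\sqrt d$ and each nonzero with probability at most $q$. Let $N$ be its support. With probability $1-O(p^{-2})$,*

$$|N|\le2d,\qquad\max_u|(H\theta)_u|\le\frac{C'}{\sqrt{d\log p}},$$

*and, if $H$ is symmetric, $\|H_{NN}\|\le C'/\sqrt{\log p}$.*

*Proof.* The first claim is Chernoff's bound. The sum $(H\theta)_u$ has variance $O(1/p)$ and terms of size $O(\sqrt{\log p}/d)$. Bernstein's inequality bounds it by $C\{\sqrt{\log p/p}+(\log p)^{3/2}/d\}$ with probability $1-p^{-3}$. By (1), this gives the second claim. For the third, enlarge $N$ so that all inclusion probabilities equal $q$. Then apply (Tr) with $\ell=2\log p$ and Markov's inequality. ∎

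**Proof of Lemma 2.** All the claims pass to subsets of the vertices, so assume that every vertex is observed.

*Norms.* Split the order into a constant number $k$ of intervals of nearly equal length. Write $B=B_1+B_2$, where $B_1$ holds the edges inside the intervals. For $k$ large, (BvH) gives $\|B_1\|\le1/2$ and $\|B_2\|\le C$, except with probability $Cpe^{-cd}$. The matrix $(I-B_1)^{-1}B_2$ is strictly block triangular, so

$$(I-B)^{-1}=\sum_{j<k}\{(I-B_1)^{-1}B_2\}^j(I-B_1)^{-1}$$

has bounded norm. Hence $\|\Sigma\|\le C$. Also, $\Sigma_{zz}\ge1/b$ for every $z$.

*Deleting a vertex.* Fix $z$. Delete it from the SEM, keeping the errors of the other vertices. Let $B^0$, $X^0$ and $\Sigma^0$ be the resulting weights, variables and covariance, and put $P=(I-B^{0T})^{-1}$. The argument above bounds $\|P\|$ and $\|\Sigma^0\|$. For $u<v$,

$$P_{vu}=\sum_{w<v}B^0_{wv}P_{wu},\qquad\Sigma^0_{uv}=\sum_{w<v}B^0_{wv}\Sigma^0_{uw}.$$

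The coefficients of the $B^0_{wv}$ are determined by the columns of $B^0$ before $v$. Their Euclidean norms are at most $\|P\|$ and $\|\Sigma^0\|$, respectively. Apply Hoeffding's inequality conditionally on those columns. With probability $1-O(p^{-2})$, all off-diagonal entries of $P$ and $\Sigma^0$ are $O(\sqrt{\log p/d})$.

*Restoring the vertex.* Let $s_u=B_{uz}$, $t_u=B_{zu}$ and $h=\Sigma^0s$. Then

$$X_z=s^TX^0+e_z,\qquad X_{-z}=X^0+Pt\,X_z .$$

The pair $(s,t)$ is independent of $B^0$, so Lemma 3 applies to $P_{\rm off}$ and $\Sigma^0_{\rm off}$. It gives $|N(z)|\le2d$ and

$$\Sigma_{uz}=h_u+\Sigma_{zz}(Pt)_u=\Sigma^0_{uu}s_u+\Sigma_{zz}t_u+O(1/\sqrt{d\log p}).$$

This proves (T1) and the claim about edges.

The vectors $X_{-z}$ and $X^0$ have the same residual after linear regression on $X_z$. Its covariance is $\Sigma^0-hh^T/\Sigma_{zz}$. Let $h'$ equal $h$ on $\mathrm{pa}(z)$ and zero elsewhere. Since $h_u=\Sigma_{uz}$ for parents, $\Delta$ is the off-diagonal part of

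$$\Sigma^0-(hh^T-h'h'^T)/\Sigma_{zz}$$

restricted to $N(z)$. On $N(z)$, the vector $h-h'$ has at most $2d$ entries, each $O(1/\sqrt{d\log p})$, and $|h|\le C$. Together with the last claim of Lemma 3, this gives $\|\Delta\|\le C/\sqrt{\log p}$. A union bound covers all $z$.

*Condition (S).* The number $Y_T$ of edges spanned by $T$ satisfies $\mathbb Ee^{Y_T}\le e^{q|T|^2}$. So $\mathbb P(Y_T>q|T|^2+p)\le e^{-p}$, and we sum over the $2^p$ sets $T$. ∎

**Proof of Theorem 4.** (i) Call an observed pair $u<v$ *misordered* if $v$ is not in a strictly later layer than $u$. We have $\mathrm{out}(z,V)\le M^4$ for all $z$, and $|L_0|\le\varepsilon p$. By Lemma 2 and Theorem 3, the misordered edges therefore contribute at most $(1+M^4)\varepsilon p$ to the weighted out-degrees. Each contributes at least $c/d$. So there are at most $C_1\varepsilon pd$ misordered edges, where $C_1$ does not depend on $\varepsilon$.

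Fix an ordered partition with at least $2C_1\varepsilon p^2$ misordered pairs. By Chernoff's bound, these pairs include more than $C_1\varepsilon pd$ edges, except with probability $e^{-c\varepsilon pd}$. There are at most $p^p$ ordered partitions, and $d/\log p\to\infty$. Hence, with probability tending to one, the output has fewer than $2C_1\varepsilon p^2$ misordered pairs. Thus $\widehat D$ differs from $D_0=\{(v,u)\in V^2:v>u\}$ in at most $4C_1\varepsilon p^2$ pairs.

Every pair in $D_0$ is non-ancestral. If $v-u\ge\varepsilon p$, there is a directed path of length two from $u$ to $v$, except with probability $e^{-c\varepsilon d^2/p}$. So, with probability tending to one, at most $\varepsilon p^2$ non-ancestral pairs lie outside $D_0$.

An edge $w\to v$ with $v\ge\varepsilon p$ belongs to a v-structure unless $v$ has no other parent that is non-adjacent to $w$. This has probability at most $e^{-c\varepsilon d}$. So, with probability tending to one, all such edges have the same direction in every Markov equivalent DAG. In those DAGs, every directed path starting at a vertex $v\ge\varepsilon p$ is increasing. Thus all but $\varepsilon p^2$ pairs of $D_0$ are DNA relations. Since every DNA relation is non-ancestral, (i) follows by taking $\varepsilon$ small.

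(ii) We have $\mathbb E\Sigma_{vv}\le b+(b^2/p)\sum_{u<v}\mathbb E\Sigma_{uu}$, so $\mathbb E\Sigma_{vv}\le be^{b^2}$. The Kullback–Leibler divergence between the samples with and without the edge $u\to v$ is $nB_{uv}^2\Sigma_{uu}/(2\operatorname{Var}e_v)$. By convexity and Pinsker's inequality, the laws of the data given presence and given absence of this edge are within $C\sqrt{n/d}$ in total variation. For an estimate $\widehat E$, the expected number of true edges in $\widehat E$ is therefore at most

$$q\sum_{u<v}\Big(\frac{\mathbb P(\{u,v\}\in\widehat E)}{1-q}+C\sqrt{n/d}\Big)=O(q\,pd)+O\big(pd\sqrt{n/d}\big)=o(pd).$$

(iii) Two observed vertices lack a common hidden parent with probability at most $e^{-d^2/(2p)}=o(p^{-2})$. A common hidden parent d-connects them given any observed set. ∎

### 7.3 Proof of the lower bound

Throughout, (1) holds and $n=o(n_*)$. Additional observations cannot decrease total variation distance, so we may assume $n\to\infty$. Let $\xi\in\mathbb R^p$ have independent entries, equal to $\pm q^{-1/2}$ with probability $q/2$ each and to $0$ otherwise. The event $\xi=0$ has vanishing probability and will be discarded.

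We will reduce the data to an orthonormal frame in which only the first vector is appreciably correlated with $\xi$. The next lemma shows that the other vectors can then be ignored.

Given $\xi$ and $(s,t)\in\mathbb R\times\mathbb R^{n-1}$, draw orthonormal vectors $v_1,\dots,v_n\in\mathbb R^p$ uniformly subject to

$$\sqrt p\;v_1^T\xi/|\xi|=s,\qquad W\bar\xi=t. \tag{3}$$

Here $W$ has rows $v_2^T,\dots,v_n^T$, and $\bar\xi$ is the normalized projection of $\xi$ onto $v_1^\perp$.

**Lemma 4 (Hiding a sparse direction).** *Fix $T$. Let $(s,t)$ be drawn independently of $\xi$ from a sub-probability measure bounded by*

$$T\,\mathbf 1\{|s-s_0|\le T\}\,ds\otimes\pi(dt).$$

*Assume that $0\le s_0\le T\sqrt n$ and that $\pi$ is a sub-probability measure such that*

*(a) $\pi$ is supported on $\{|t|^2\le Tn/p\}$;*

*(b) $\int\exp\{p(x^Tt)^2/T\}\,\pi(dt)\le2$ for all unit vectors $x$;*

*(c) $\pi$ has Lebesgue density at most $(Tp)^{(n-1)/2}$.*

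*Then redrawing $W$ uniformly given $v_1$ changes the law of the frame by $o(1)$ in total variation, uniformly over all such measures.*

*Proof.* Constants may depend on $T$.

*Step 1: comparison with a Gaussian observation.* Define $\tau\ge0$ by $\sqrt p\,\tau/\sqrt{1+\tau^2}=s_0$, so that $\tau^2\le Cn/p$. In an auxiliary experiment, let

$$y\mid\xi\sim\mathcal N(\tau\xi,I),\qquad v_1=y/|y| .$$

Define $s$ by (3), draw $t$ independently from $\pi$, and draw $W$ uniformly subject to (3). Given $(\xi,s,t)$, the frame has the same law as in the lemma.

Given $\xi$, the auxiliary variable $s$ solves $x=s\chi/\sqrt{p-s^2}$, where $x\sim\mathcal N(\tau|\xi|,1)$ and $\chi^2\sim\chi^2_{p-1}$ are independent. The event $\tau\big||\xi|-\sqrt p\big|\le1$ has probability $1-O(n/d)$ by Chebyshev's inequality, and we discard its complement. If $|s-s_0|\le T$ and $|\chi-\sqrt p|\le1$, then $x=\tau|\xi|+O(1)$ and $dx/ds\ge1/2$. Hence the density of $s$ given $\xi$ is at least $c$ on $[s_0-T,s_0+T]$.

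Up to mass $o(1)$, the measure in the lemma is therefore the auxiliary measure multiplied by a weight $f(\xi,y,t)\in[0,C]$.

Let $\pi_0$ be the law of $W\bar\xi$ when $W$ is uniform given $v_1$. It is the law of $n-1$ coordinates of a uniform unit vector in $\mathbb R^{p-1}$. Its density is $a_{p,n}(1-|t|^2)^{(p-n-2)/2}$, with $a_{p,n}\ge(cp)^{(n-1)/2}$. By (a) and (c), $\phi=d\pi/d\pi_0\le e^{Cn}$.

Given $y$, the weighted measure of $W$ has density

$$\Lambda_y(W)=\mathbb E_{\xi\mid y}\big[f(\xi,y,W\bar\xi)\,\phi(W\bar\xi)\big]$$

with respect to the uniform law. By the Cauchy–Schwarz inequality, it suffices to show that $\mathbb E_y\operatorname{Var}_W\Lambda_y\to0$, where $W$ is uniform.

*Step 2: the variance in terms of an overlap.* Let $\xi,\xi'$ be independent draws from the auxiliary posterior given $y$, and put $\rho=\bar\xi^T\bar\xi'$. If either draw is zero, its weight vanishes and we set $\rho=0$.

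For uniform $W$, the pair $(W\bar\xi,W\bar\xi')$ consists of $n-1$ coordinates of two uniform unit vectors in $\mathbb R^{p-1}$, conditioned to have inner product $\rho$. In $\mathbb R^j$, the inner product of two independent uniform unit vectors has density $k_j(x)=c_j(1-x^2)_+^{(j-3)/2}$, with $c_j$ increasing in $j$. By Bayes' rule, the density of the pair relative to $\pi_0\otimes\pi_0$ is

$$\mathcal K_\rho(t,t')=\frac{k_{p-n}\big((\rho-t^Tt')/\lambda\big)}{\lambda\,k_{p-1}(\rho)},\qquad\lambda=\sqrt{(1-|t|^2)(1-|t'|^2)} .$$

Suppose $|\rho|\le1/2$. We have $\lambda\le1$ and $1-(\rho-t^Tt')^2\le(1-\rho^2)\exp(3|\rho\,t^Tt'|)$. Using (a), we get

$$\mathcal K_\rho(t,t')\le(1+Cn/p)\exp\{2p|\rho\,t^Tt'|+n\rho^2\}.$$

By (a) and (b), $p\,t^Tt'/\sqrt n$ has sub-Gaussian tails with a constant parameter under $\pi\otimes\pi$. The contribution of $(\xi,\xi')$ to the variance is thus

$$\iint ff'\,(\mathcal K_\rho-1)\,d\pi\,d\pi\le C\big(n/p+\sqrt n|\rho|\big)e^{Cn\rho^2},$$

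where $f'=f(\xi',y,t')$. For $|\rho|>1/2$, the contribution obeys the same bound, because $f\le C$ and $\phi\le e^{Cn}$. Therefore

$$\mathbb E_y\operatorname{Var}_W\Lambda_y\le C\,\mathbb E\Big[\big(n/p+\sqrt n|\rho|\big)e^{Cn\rho^2}\Big]. \tag{4}$$

*Step 3: the overlap is small.* The triples $(\xi_j,\xi'_j,y_j)$, $j\le p$, are independent and identically distributed. The overlap $\rho$ is the uncentered sample partial correlation of the first two coordinates given the third. Its population value is

$$\rho_0=(1+\tau^2)\min_{\beta\in\mathbb R}\mathbb E\big(\mathbb E[\xi_1\mid y_1]-\beta y_1\big)^2 .$$

Put $a=\tau/\sqrt q$, so that $a^2\le Cn/d\to0$. Relative to the standard normal density $\varphi$, the variable $y_1$ has density

$$D(x)=1-q+qe^{-a^2/2}\cosh(ax)\ge1/2 .$$

Its posterior mean is $\mathbb E[\xi_1\mid y_1=x]=\sqrt q\,e^{-a^2/2}\sinh(ax)/D(x)$. Taking $\beta=\tau$ gives

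$$0\le\rho_0\le Cq\int\big(e^{-a^2/2}\sinh(ax)-axD(x)\big)^2\varphi(x)\,dx .$$

The terms linear in $a$ cancel. By Taylor expansion, the expression in parentheses is bounded by $Ca^3e^{2|x|}$. Hence

$$\rho_0\le Cqa^6\le\frac{Cn^3}{pd^2},\qquad n\rho_0^2\le\frac{Cn^7}{p^2d^4}\to0. \tag{5}$$

Any product of two factors from $\{\xi_j,\xi'_j,y_j\}$ has $k$th absolute moment at most $k!\,C^kq^{1-k}$ for $k\ge2$. By Bernstein's inequality, the empirical second-moment matrix of the triples is within $x\le1$ of its mean, except with probability $Ce^{-cdx^2}$. That mean tends to the identity, and partial correlation is Lipschitz near the identity. As $|\rho|\le1$, it follows that

$$\mathbb P(|\rho-\rho_0|>x)\le Ce^{-cdx^2}\quad\text{for all }x>0 .$$

Together with (5) and $n=o(d)$, this shows that the right side of (4) tends to zero. ∎

**Proof of Theorem 2.** For convenience we use $p+1$ observed variables, namely $X\in\mathbb R^p$ and $Z=X_z$. This shift of $p$ is immaterial.

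*Step 1: a reference model with two causal readings.* Let $\nu=2p$. Let $\Gamma\in\mathbb R^{\nu\times p}$ and $\gamma\in\mathbb R^\nu$ have independent standard normal entries. Give $(X,Z)$ the centered Gaussian law with precision matrix $K=[\Gamma\ \gamma]^T[\Gamma\ \gamma]/\nu$. Put

$$\kappa=|\gamma|^2/\nu,\qquad H=\Gamma^T\Gamma/\nu,\qquad w=-\Gamma^T\gamma/|\gamma| .$$

With probability tending to one, the spectrum of $K$ lies in $[1/16,4]$. In probability, $\kappa\to1$, $\operatorname{tr}H/p\to1$ and $\Sigma_{zz}\to2$.

Block inversion and the independence of orthogonal Gaussian projections give two descriptions of this model.

- **Reading 0.** We have $Z=w^TX/\sqrt{\nu\kappa}+\mathcal N(0,1/\kappa)$, with noise independent of $X$. Here $w\sim\mathcal N(0,I)$ is independent of $(\Sigma_{XX},\kappa)$.
- **Reading 1.** We have $X=\beta Z/\sqrt\nu+\mathcal N(0,H^{-1})$, with noise independent of $Z$. Here $H\beta=\sqrt\kappa\,w$, and $\beta\sim\mathcal N(0,H^{-1})$ given $(H,\Sigma_{zz})$.

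Independently of everything else, draw $\mu$ uniformly from $[1/8,1/4]$ and draw $h\sim\mathcal N(0,I_p)$. For reading $i$, define

$$g=\mu\alpha w+(I-\mu^2J)^{1/2}h,\qquad(\alpha,J)=\begin{cases}(1,I),&i=0,\\(\sqrt\kappa,\ H\mathbf 1\{\|H\|\le4\}),&i=1.\end{cases} \tag{6}$$

Computing Gaussian covariances gives the following decompositions.

- For $i=0$, we have $w=\mu g+w'$ with $w'\sim\mathcal N(0,(1-\mu^2)I)$. The vector $g\sim\mathcal N(0,I)$ is independent of $(w',\mu,\Sigma_{XX},\kappa)$.
- For $i=1$, on the event $\|H\|\le4$, we have $\beta=\mu g+w'$ with $w'\sim\mathcal N(0,H^{-1}-\mu^2I)$. The vector $g\sim\mathcal N(0,I)$ is independent of $(w',\mu,H,\Sigma_{zz})$.

*Step 2: the priors.* Obtain $\Pi_i$ from reading $i$ by replacing $g$ in this decomposition with an independent sparse vector $\xi$. The term $\mu\xi$ gives the direct edges between $X$ and $Z$. The term $w'$ passes through one hidden mediator, which receives a small part of the noise. The covariance $S=\Sigma_{XX}$ for $i=0$, or $S=H^{-1}$ for $i=1$, is generated by hidden common causes and independent errors. The observed graph is then a star. Its center $z$ is a sink under $\Pi_0$ and a source under $\Pi_1$.

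The following statements hold with probability tending to one. The matrix $S$ has spectrum in $[1/4,16]$. Its law is rotation invariant, so concentration on the sphere bounds its off-diagonal entries by $C\sqrt{\log p/p}$. The entries of the conditionally Gaussian vectors $w'/\sqrt\nu$ and $Sw'/\sqrt\nu$ obey the same bound. Moreover,

$$\operatorname{Cov}(X,Z)=\begin{cases}S(\mu\xi+w')/\sqrt{\nu\kappa},&i=0,\\ \Sigma_{zz}(\mu\xi+w')/\sqrt\nu,&i=1.\end{cases}$$

In both cases $\Delta$ is $S_{\rm off}$ restricted to the support of $\xi$. Lemma 3 with $\theta=\xi/\sqrt\nu$ shows that the model is tree-like at $z$, with $\eta_p=C/\sqrt{\log p}$ and an absolute constant $M$.

Every other observed vertex has at most one observed neighbor. Covariances between distinct coordinates of $X$ are $O(\sqrt{\log p/p}+1/d)$. So the model is tree-like at these vertices too. Under $\Pi_1$, $z$ has $(1+o(1))d$ observed children, each with $|\Sigma_{uz}|\ge c/\sqrt d$. Thus $\mathrm{out}(z,V)\ge\varepsilon_0$.

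Conditioning the priors on these events proves claims 1 and 2 and changes them by $o(1)$ in total variation. We prove claim 3 for the unconditioned priors.

*Step 3: reduction to a frame.* Replace $\xi$ in $\Pi_i$ by $\chi\xi/|\xi|$, where $\chi^2\sim\chi_p^2$ is independent. This moves the regression coefficients by $O_P(d^{-1/2})$ in Euclidean norm. Given the parameters, the two sample laws have Kullback–Leibler divergence $O_P(n/d)$. The mixture therefore changes by $o(1)$ in total variation.

Up to an event of vanishing probability, the resulting experiment is the reference experiment (6) conditioned on $g/|g|=\xi/|\xi|$.

Write the data as $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf z\in\mathbb R^n$. Define

$$\mathcal I=(\mathbf X\mathbf X^T,\mathbf z),\qquad m=\nu^{-1/2}\mathbf X^T(I+\mathbf X\mathbf X^T/\nu)^{-1}\mathbf z .$$

Apply Gram–Schmidt to $m$ followed by the first $n-1$ rows of $\mathbf X$. Almost surely this gives an orthonormal basis $v_1,\dots,v_n$ of the row space, with $v_1=m/|m|$. The coordinates of the rows in this basis are functions of $\mathcal I$, and so is $|m|$. Hence the data are a function of $(\mathcal I,v_1,W)$, and this function is the same for $i=0,1$.

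In the reference experiment, let $g_\perp$ be the projection of $g$ onto $v_1^\perp$, and set

$$s=\sqrt p\;v_1^Tg/|g|,\qquad t=Wg/|g_\perp| .$$

That experiment is invariant under orthogonal transformations of $\mathbb R^p$. Conditioning on the direction of $g$ therefore preserves the law of the invariants $(\mathcal I,\kappa,\mu,s,t)$. These are independent of $\xi$. Given them and $\xi$, the frame is uniform subject to (3).

*Step 4: Lemma 4 applies.* Work in the reference experiment. With probability tending to one, $1/2\le\kappa\le2$ and the singular values of $\mathbf X/\sqrt\nu$ lie in $[c,C]$. Also $|\mathbf z|^2/n\to2$, so $c\sqrt n\le|m|\le C\sqrt n$. Condition on such values of $(\mathbf X,\mathbf z,\kappa)$ and on $\mu$.

By reading 0 and Gaussian conjugacy,

$$w\sim\mathcal N\big(\sqrt\kappa\,m,\ (I+\mathbf X^T\mathbf X/\nu)^{-1}\big). \tag{7}$$

Given $K$ as well, $g$ is Gaussian with mean $\mu\alpha w$ and covariance between $\tfrac34I$ and $I$. With $s_0=\mu\alpha\sqrt\kappa\,|m|$, it follows that

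$$\mathbb E\exp\{x^T(g-s_0v_1)\}\le e^{|x|^2}\quad\text{for all }x\in\mathbb R^p. \tag{8}$$

Consider the events

$$E_1=\{p/4\le|g_\perp|^2\le4p,\ |Wg|^2\le Tn\},\qquad E_2=\{|s-s_0|\le T\}.$$

We have $|g|=\sqrt p+O_P(1)$. By (8), the unconditional probability of $E_1\cap E_2$ is thus as close to one as we wish when $T$ and $p$ are large.

Let $\pi$ be the conditional law of $t$ restricted to $E_1$. We check the hypotheses of Lemma 4, with $T$ enlarged where needed. Property (a) is immediate. Property (b) follows from (8), because $\sqrt p\,|x^Tt|\le2|x^TWg|$ on $E_1$.

For (c), condition further on $K$ and on the component of $g$ outside the row space. Its norm $R$ is at most $2\sqrt p$ on $E_1$. The vector $Wg$ is then Gaussian with covariance at least $\tfrac34I$, so its density is at most one. Also $Wg=Rt/\sqrt{1-|t|^2}$. The Jacobian of this map is $R^{n-1}(1-|t|^2)^{-(n+1)/2}\le(Cp)^{(n-1)/2}$, which gives (c).

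Finally, condition instead on $K$ and $g_\perp$, which determine $t$ and $E_1$. Then $v_1^Tg$ has density at most one and equals $s|g_\perp|/\sqrt{p-s^2}$. On $E_1\cap E_2$, the derivative of this expression in $s$ is at most 3. So the law of $(s,t)$ on $E_1\cap E_2$ is bounded by $3\cdot\mathbf 1\{|s-s_0|\le T\}\,ds\otimes\pi(dt)$.

By invariance, these conditional laws depend on the data only through $\mathcal I$. Apply Lemma 4 given $(\mathcal I,\kappa,\mu)$, and then let $T\to\infty$. Under either hypothesis, we may redraw $W$ uniformly given $(\mathcal I,v_1)$ at a cost of $o(1)$ in total variation.

The law of $v_1$ given $(\mathcal I,s)$ is determined by (3) and does not depend on $i$. It remains to compare the two laws of $(\mathcal I,s)$.

*Step 5: the signal strengths match.* In the reference experiment, fix $(K,\mathbf X,\mathbf z,h)$ and regard $s$ as a function of $\mu\in[1/8,1/4]$.

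For a unit vector $x$ determined by $(K,\mathbf X,\mathbf z)$, the binomial series gives

$$x^T(I-\mu^2J)^{1/2}h=\sum_{j\ge0}a_j\mu^{2j}x^TJ^jh,\qquad|a_j|\le1,\quad\mathbb E|x^TJ^jh|\le4^j .$$

The $C^1$ norm of this function of $\mu$ is therefore $O_P(1)$.

Taking $x=v_1$ and using (7), we find that $v_1^Tg/|m|\to\mu$ in $C^1$, in probability. Next,

$$|g|^2=\mu^2\alpha^2|w|^2+|h|^2-\mu^2h^TJh+2\mu\alpha\,w^T(I-\mu^2J)^{1/2}h .$$

Each of $\alpha^2|w|^2/p$, $|h|^2/p$ and $h^TJh/p$ tends to one. The last term is $O_P(\sqrt p)$ in $C^1$, by taking $x=w/|w|$. Hence $|g|^2/p\to1$, and so $s/|m|\to\mu$, both in $C^1$ and in probability.

Since $\mu$ is uniform and independent of the fixed variables, a change of variables shows that the conditional law of $s/|m|$ converges in total variation to the uniform law on $[1/8,1/4]$. This holds for both $i=0$ and $i=1$. The law of $\mathcal I$ does not depend on $i$, and $|m|$ is a function of $\mathcal I$. The two laws of $(\mathcal I,s)$ are therefore within $o(1)$ of each other, which proves claim 3. ∎
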